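# Contextual Search for a Population of Linear Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a convex set can be learned from comparisons with its support function. A convex set $S\subseteq[0,1]^d$ is hidden. In each of $T$ rounds an adversary names a direction $x_t$, the learner guesses $\max_{v\in S}\langle v,x_t\rangle$, and the only feedback is whether the guess was too high. When $S$ is a population of linear buyers, this is the task of appraising a stream of items while seeing only whether anyone would pay the appraised price.

For the symmetric loss and fixed $d$, we show that the optimal regret is $\Theta(1)$ for $d=2$, $\Theta(\sqrt{\log T})$ for $d=3$, and $\Theta(T^{(d-3)/(d-1)})$ for $d\ge4$. The three-dimensional bound appears to be new even when the true values are revealed. It follows from a sharper fact. The sorted errors $\ell_1^*\ge\ell_2^*\ge\cdots$ of a deterministic polynomial-time algorithm satisfy $\sum_m m(\ell_m^*)^2=O(1)$, and an adversary can force every error sequence for which this sum is a small constant. The main ingredient is a square-function estimate for piecewise quadratic approximation of arbitrary convex functions.

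## 1 Introduction

A firm that sells differentiated products to many buyers needs to know the most that any of them would pay for a given item. If the buyers' valuations are linear in the item's features $x$, this *market value* is
$$V_S(x)=\max_{v\in S}\langle v,x\rangle,$$
where $S$ is the convex hull of the valuation vectors. Posting a price reveals only whether the market value reaches it.

Mao, Paes Leme and Schneider [17] introduced this model as an application of their work on learning Lipschitz functions. For Lipschitz functions they study both the pricing loss and the symmetric loss (the absolute error of the guess). The symmetric loss has a critical dimension, in which the hard instances are random walks of slopes. For a population of linear buyers they study only the pricing loss.

We ask the remaining question. *What is the symmetric loss of learning a convex set, and what happens in its critical dimension?* The number of buyers is unrestricted, and $S$ need not be smooth. Our answers are as follows.

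- The optimal regret is $\Theta(1)$ for $d=2$, $\Theta(\sqrt{\log T})$ for $d=3$, and $\Theta_d(T^{(d-3)/(d-1)})$ for $d\ge4$ (Corollary 7). For $d=3$, the algorithms of [15, 17] give $O(\sqrt T)$.
- For $d\le4$ we determine, up to constants, which sequences of errors an adversary can force (Theorem 6). One algorithm is therefore optimal, up to constant rescalings, for all nondecreasing functions of the absolute error at once (Corollary 8).
- For $d\ge3$, no fixed population attains the minimax rate. A single strategy has regret of strictly smaller order on every $S$ (Corollary 9).

The lower bounds hold even when the learner sees $V_S(x_t)$ after each round. They adapt the construction of [17] so that the Hessian, in place of the slope, performs a random walk.

The upper bound is harder because the Hessian of a convex function is bounded on one side only. Consider the crease $|z_1-1/3|$ in the plane. About $2^i$ dyadic squares of side $2^{-i}$ meet it, and on each of them the best quadratic has error about $2^{-i}$. Every scale contributes a constant, so refinement by squares leads to $\log T$. Cells must be allowed to become long and thin, in directions that the learner does not know.

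We show that a fixed finite list of ways to subdivide a parallelepiped suffices for all convex functions. Wherever the Hessian is large, we cut into thin cells and rescale, and a volume-product argument shows that the resulting subproblems have at most half the total size of the original. The learner then aggregates over all possible subdivisions.

Section 2 gives the algorithm for convex functions, Section 3 gives the lower bounds, and Section 4 returns to buyers. The appendices contain the reductions and all deferred proofs.

### 1.1 Related Work

Our problem lies between contextual search and online regression. Learning from posted prices goes back to Kleinberg and Leighton [13]. The case of a single linear buyer was developed by Cohen et al. [5], Paes Leme and Schneider [20] and Liu et al. [15], and its symmetric loss was recently settled by Cosson et al. [6].

Two earlier algorithms apply to a population. Treating $V_S$ as a Lipschitz function of $d-1$ variables, as in [17], gives symmetric loss $O(\log T)$ for $d=2$ and $O_d(T^{(d-2)/(d-1)})$ for $d\ge3$. Convex sets have metric entropy $\Theta_d(\varepsilon^{-(d-1)/2})$, by a theorem of Bronshtein [4], so the halving algorithm of [15] run at its best scale gives $O_d(T^{(d-1)/(d+1)})$. The multiscale bound of [15] requires finite covering dimension, which this class does not have.

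With revealed values, Long [16] obtained the rate $\sqrt{\log T}$ for smooth functions of one variable. Doron-Arad et al. [8] bound the loss for a general class by its entropy integral. For convex sets in $\mathbb R^3$ that integral diverges, and truncating it at scale $1/T$ leaves $\log T$. We know of no earlier bound below $\log T$ in either feedback model.

Several of our tools are borrowed. The aggregation rule combines specialists [10], defensive forecasting [21] and weighting over trees [12]. Together with Bronshtein's bound, it would already give the rates for $d\ne3$ by an inefficient algorithm. The geometric argument uses:

- adaptive partitions in the style of Birman and Solomyak [3], and an estimate of Dorronsoro's type [9];
- the Lasry–Lions envelope [14], whose use here is close to that of Azagra et al. [2];
- the primal–polar counting of Macbeath regions due to Arya et al. [1];
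- repeated stopping times, as in corona decompositions [7].

Our main technical contribution is the affine-invariant recursion that combines these tools into Theorem 2.

### 1.2 Learning a convex function from binary feedback

Support functions are homogeneous, so we work with $k=d-1\ge1$ variables. Let $U=[-1,1]^k$, and write $|\cdot|$ for Euclidean norm or volume. Let $\mathcal F$ be the class of convex $1$-Lipschitz functions $f:2U\to[-1,1]$.

An adversary fixes $f\in\mathcal F$. In round $t$ it chooses $z_t\in U$, possibly adaptively. The learner guesses $y_t\in\mathbb R$ and is told whether $y_t\le f(z_t)$. The *error* is $\ell_t=|y_t-f(z_t)|$, and the *regret* under the symmetric loss is $\sum_{t\le T}\ell_t$. We control the whole sequence $\ell=(\ell_t)$ through the following quantity.

**Definition 1.** *For a finite or countable family $a$ of nonnegative numbers, let $N_a(\varepsilon)$ be the number of members exceeding $\varepsilon$, and let $a_1^*\ge a_2^*\ge\cdots$ be its decreasing rearrangement. For $p>0$, set*
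$$W_p(a)=\sum_{m\ge1}\frac1m\left(m^{2/k}a_m^*\right)^p .$$
*Call $p$ admissible if $p\ge2$ and $p>k/2$.*

In particular, $p=2$ is admissible when $d\le4$. For $d=3$ we have $W_2(a)=\sum_m m(a_m^*)^2$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $k$ and $p$, unless stated otherwise.

An equivalent form is convenient in proofs. Put $r=2p/k$ and
$$[a]=\left(\int_0^\infty\left(\varepsilon^{k/2}N_a(\varepsilon)\right)^r\frac{d\varepsilon}{\varepsilon}\right)^{1/r}.$$
Then
$$[a]^r=\frac1p\sum_m\left(m^r-(m-1)^r\right)(a_m^*)^p\asymp W_p(a).\tag{1}$$
For admissible $p$ we have $r>1$. Minkowski's inequality and a change of variable give
$$\Big[\bigsqcup_i a^{(i)}\Big]\le\sum_i\,[a^{(i)}],\qquad [ha]=h^{k/2}[a]\quad(h>0).\tag{2}$$

## 2 Algorithms for learning a convex function

### 2.1 Refinement by parallelepipeds

A *cell* is a parallelepiped $P=A(U)$, given together with the invertible affine map $A$. We write $\lambda P=A(\lambda U)$. A *rule* is a finite list of cells $P_i=A_i(U)$ such that:

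- the cells $P_i$ cover $U$;
- $2P_i\subseteq2U$ for every $i$;
- the linear part of every $A_i$ has $\ell_\infty$ operator norm at most $1/2$.

Applying the rule to a cell $A(U)$ produces the children $A\circ A_i(U)$. Bisection into $2^k$ cubes is an example of a rule.

For a set of rules $\mathcal R$, an *$\mathcal R$-tree* is an infinite tree of cells with root $U$, in which every cell is subdivided by a rule from $\mathcal R$. Given $f$, define
$$e(P)=\min_{\deg\pi\le2}\ \sup_{2P}|f-\pi|,$$
where $\pi$ ranges over polynomials.

**Theorem 2.** *There is a finite set of rules $\mathcal R$, depending only on $k$, with the following property. Every convex $1$-Lipschitz function on $2U$ has an $\mathcal R$-tree $\mathcal T$ such that, for every admissible $p$,*
$$W_p\big((e(P))_{P\in\mathcal T}\big)\lesssim1 .$$

To interpret this, take $k=2$ and let $N_j$ count the cells with $e(P)>2^{-j}$. Bronshtein's bound corresponds to $\sup_j2^{-j}N_j\lesssim1$. The theorem gives $\sum_j(2^{-j}N_j)^2\lesssim1$. A convex function can thus be as complicated as the entropy allows at any one scale, but only at boundedly many scales.

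In outline, $f$ agrees with a function of Hessian at most $M$ outside a set of volume $O(1/M)$. Near the set of agreement we bisect, and orthogonality between scales gives the estimate. The remaining cubes are cut into thin cells, on each of which $f$ is a rescaled function of the same kind. The total weight of these cells is $O(M^{-1/2})$, so the recursion converges when $M$ is a large constant.

### 2.2 Symmetric Loss

The learner does not know $\mathcal T$, so it considers every finite way of subdividing cells and fitting quadratics.

Fix a finite $1/4$-net $\mathcal N$ inside the set of polynomials of degree at most two that are bounded by $2$ on $2U$, in the supremum norm on $2U$. A *state* is a triple $(P,\pi,h)$ consisting of a cell $P=A(U)$, a polynomial and a tolerance. From a state one may make any of the following *moves*.

- **Stop.** There are no children.
- **Split** by a rule in $\mathcal R$. The child cells inherit $\pi$ and $h$.
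- **Refine** by some $\rho\in\mathcal N$. The only child is $(P,\ \pi+h\,\rho\circ A^{-1},\ h/2)$.

There are $K=1+|\mathcal R|+|\mathcal N|$ moves. A *hypothesis* $\tau$ is a finite tree of moves starting from $(U,0,1)$, and $|\tau|$ is its number of nodes. A point $z\in U$ is routed down this tree, going at each split to the first child whose cell contains it. The leaf it reaches supplies a prediction $\pi_\tau(z)$ and a tolerance $h_\tau(z)$.

Each hypothesis bets on the feedback, and abstains when the guess is within its tolerance. The size of the bet is given by
$$\theta(u)=\operatorname{sign}(u)\min\{1,\max\{0,|u|-1\}\}.$$

---

**Algorithm 1** Learning a convex function, with depth limit $\Delta$.

1. Give each hypothesis $\tau$ of depth at most $\Delta$ the weight $w_\tau=K^{-|\tau|}$.
2. **for** $t=1,2,\dots$ **do**
3. &emsp; Receive $z_t$ and set $b_\tau(y)=\theta\big((\pi_\tau(z_t)-y)/h_\tau(z_t)\big)$.
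4. &emsp; Guess a point $y_t\in[-6,6]$ with $\sum_\tau w_\tau b_\tau(y_t)=0$.
5. &emsp; Set $\sigma_t=1$ if $y_t\le f(z_t)$, and $\sigma_t=-1$ otherwise.
6. &emsp; Update $w_\tau\leftarrow w_\tau\,(1+\sigma_tb_\tau(y_t))$ for every $\tau$.
7. **end for**

---

**Theorem 3.** *With $\Delta=4\lceil\log_2T\rceil+k+7$, Algorithm 1 can be run for $T$ rounds using $T^{O_k(1)}$ arithmetic operations. Its errors satisfy $W_p(\ell)\lesssim1$ for every $f\in\mathcal F$, every sequence of contexts and every admissible $p$. With $\Delta=\infty$, the same error bound holds over infinitely many rounds.*

The guess balances the bets, so the total weight never changes. A hypothesis that approximates $f$ within its tolerance never loses weight, and it doubles its weight whenever the error exceeds three times that tolerance. The number of large errors is therefore bounded by the size of an accurate hypothesis, at all tolerances simultaneously. Theorem 2 bounds these sizes.

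### 2.3 Midpoint algorithms

The midpoint algorithm of [17] guesses $(y^-+y^+)/2$. Here $y^-$ and $y^+$ are the infimum and supremum of the values at $z_t$ of all functions in the class that are consistent with the feedback. For Lipschitz functions it matches the guarantee of partition refinement. For convex functions it is far from optimal.

**Theorem 4.** *For $k=2$, the midpoint algorithm for $\mathcal F$ can be forced to incur regret $\Omega(T^{1/3})$, even when $f\equiv0$.*

The reason is that a crease could begin anywhere outside the convex hull of the past contexts. The midpoint algorithm pays for this possibility in every round.

## 3 Lower bounds for learning a convex function

The next theorem is a converse to Theorem 3.

**Theorem 5.** *There is $c>0$, depending only on $k$, such that the following holds. Let $a_1\ge\dots\ge a_T\ge0$ satisfy $W_2(a)\le c$ or $W_{k/2}(a)\le c$. Then there are fixed contexts $z_1,\dots,z_T$ and a random $f\in\mathcal F$ for which every learner has*
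$$\Pr(\ell_t\ge a_t)\ge1/3\qquad\text{for all }t\le T.$$
*This holds even if the learner is randomized and sees $f(z_t)$ after round $t$.*

Both cases add bumps with random signs to a paraboloid. When $W_{k/2}(a)$ is small, the bumps fit side by side. When $W_2(a)$ is small, we place a bump on each dyadic cube. The Hessian at a point is then a martingale with variance $O(W_2(a))$, which we stop before it can destroy convexity.

The range of exponents in Theorem 3 is therefore sharp, except possibly for the endpoint $p=k/2$ when $k\ge4$. Indeed, let $p<p_0=\max\{2,k/2\}$ and take $a_m=c'm^{-2/k}(\log 2T)^{-1/p_0}$ with $c'$ small. Theorem 5 applies, while $W_p(a)\to\infty$. In expectation, at least a third of the rounds with $a_t>\varepsilon$ have $\ell_t>\varepsilon$. Hence $\mathbb E\,N_\ell(\varepsilon)^r\gtrsim N_a(\varepsilon)^r$, and (1) gives $\mathbb E\,W_p(\ell)\gtrsim W_p(a)$.

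## 4 Contextual Search for Linear Buyers

Now let $S\subseteq[0,1]^d$ be a nonempty compact convex set of buyers. The contexts are $x_t\in[0,1]^d$, the feedback is whether $y_t\le V_S(x_t)$, and the error is $\ell_t=|y_t-V_S(x_t)|$. The two reductions in Appendix A transfer Theorems 3 and 5 to this problem.

**Theorem 6.** *Fix $d\ge2$. A deterministic algorithm using $T^{O_d(1)}$ arithmetic operations guarantees $W_p(\ell)\lesssim1$ for every $S$, every sequence of contexts and every admissible $p$.*

*Conversely, let $a_1\ge\dots\ge a_T\ge0$ satisfy $\min\{W_2(a),W_{k/2}(a)\}\le c_d$. Then some fixed contexts and some random $S$ force $\Pr(\ell_t\ge a_t)\ge1/3$ in every round, even when the values are revealed.*

**Corollary 7.** *For $T\ge2$, the minimax regret for a population of linear buyers under the symmetric loss is*
$$\Theta(1)\ \text{ if }d=2,\qquad\Theta\big(\sqrt{\log T}\big)\ \text{ if }d=3,\qquad\Theta_d\big(T^{(d-3)/(d-1)}\big)\ \text{ if }d\ge4 .$$

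*Proof.* Monotonicity gives $m^r(\ell_m^*)^p\lesssim W_p(\ell)$, so $\ell_m^*\lesssim m^{-2/k}$. Summing proves the upper bounds for $d\ne3$. For $d=3$, the Cauchy–Schwarz inequality gives
$$\sum_{m\le T}\ell_m^*\le\Big(\sum_m m(\ell_m^*)^2\Big)^{1/2}\Big(\sum_{m\le T}\frac1m\Big)^{1/2}\lesssim\sqrt{\log T}.$$
For the lower bounds, take $a_m$ to be a small constant times $m^{-3}$, $1/(m\sqrt{\log2T})$ and $T^{-2/k}$, respectively. In each case $W_2(a)\le c_d$, and the expected regret is at least $\frac13\sum_m a_m$. ∎

For $d\le4$, both halves of Theorem 6 apply with $p=2$. The next statement follows at once.

**Corollary 8.** *Let $d\le4$, and let the loss in round $t$ be $\phi(\ell_t)$, where $\phi\ge0$ is nondecreasing. Set*
$$\Phi_T(B)=\sup\Big\{\sum_{t\le T}\phi(a_t):\ a\in[0,\infty)^T,\ W_2(a)\le B\Big\}.$$
*There are absolute constants $c,C>0$ such that the minimax regret lies between $\frac13\Phi_T(c)$ and $\Phi_T(C)$. The upper bound is attained by an algorithm that does not depend on $\phi$.*

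For example, take the critical power $\phi(u)=u^{(d-1)/2}$. Hölder's inequality gives
$$\sum_{m\le T}(a_m^*)^{k/2}\le W_p(a)^{1/r}\Big(\sum_{m\le T}\frac1m\Big)^{1-1/r},$$
with equality when $a_m^*\propto m^{-2/k}$. So the regret is $\Theta((\log T)^{(5-d)/4})$ for $d\le4$. For $d\ge5$, Theorem 6 gives $O_{d,\eta}((\log T)^\eta)$ for every $\eta>0$.

The hard populations in Corollary 7 depend on $T$, and this cannot be avoided.

**Corollary 9.** *There is one strategy whose symmetric loss, for every fixed $S$ and every infinite sequence of contexts, is $o(\sqrt{\log T})$ if $d=3$ and $o(T^{(d-3)/(d-1)})$ if $d\ge4$.*

*Proof.* Use $\Delta=\infty$, so that the series $W_p(\ell)$ of the infinite error sequence converges. Its terms with indices between $m/2$ and $m$ have sum $\gtrsim m^r(\ell_m^*)^p$. Hence $\ell_m^*=o(m^{-2/k})$, which settles $d\ge4$. For $d=3$, apply Cauchy–Schwarz to the indices $m>m_0$, let $T\to\infty$, and then let $m_0\to\infty$. ∎

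Our results do not settle the endpoint $p=(d-1)/2$ for $d\ge5$, and they say nothing about the pricing loss. The exponent in the running time is also large. It would be interesting to reach $\sqrt{\log T}$ in three dimensions with a rule as simple as the midpoint algorithm.

## A Reductions Between Convex Sets and Convex Functions

**Lemma 10.** *Suppose an algorithm guarantees $W_p(\ell)\lesssim1$ on $\mathcal F$ for an admissible $p$. Then $d$ copies of it give the same guarantee for support functions.*

*Proof.* If $x_t=0$, guess $0$. Otherwise some coordinate $j$ of $x_t/\|x_t\|_\infty$ equals $1$. Let $z_t\in U$ consist of the other coordinates.

Let $f_j(z)$ be $V_S/(2d)$ evaluated at the vector obtained from $z$ by inserting a $1$ in position $j$. Then $f_j\in\mathcal F$. Pass $z_t$ to copy $j$ and multiply its guess by $2d\|x_t\|_\infty$. The feedback is exactly the feedback for $f_j$, and the error is multiplied by at most $2d$. Now apply (1) and (2). ∎

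**Lemma 11.** *For every $f\in\mathcal F$ there is a compact convex $S\subseteq[0,1]^d$ such that*
$$V_S(x,1)=\frac12\Big(1+\sum_ix_i\Big)+\frac{f(2x-\mathbf 1)}{8d}\qquad\text{for all }x\in[0,1]^k.$$

*Proof.* The right side is convex. Let $q$ be a subgradient of $f$ at $2x-\mathbf 1$, so $|q|\le1$. The corresponding supporting affine function at $x$ has slopes $\frac12+\frac{q_i}{4d}$ and constant term
$$\frac12+\frac{f(2x-\mathbf 1)-2\langle q,x\rangle}{8d}.$$
All these coefficients lie in $[0,1]$. Take $S$ to be the closed convex hull of all such coefficient vectors. ∎

Lemma 10 and Theorem 3 give the first half of Theorem 6. Lemma 11 and Theorem 5, applied to $8da$, give the second.

## B Omitted proofs

### Proof of Theorem 2

Extend $f$ to a convex $1$-Lipschitz function on $\mathbb R^k$ by the formula $\inf_{y\in2U}\{f(y)+|x-y|\}$. Let $M\ge2$ be a constant, to be chosen at the end in terms of $k$ alone.

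**Lemma 12.** *There is a convex $1$-Lipschitz function $g\ge f$ with $M$-Lipschitz gradient such that the closed set $Z=\{g=f\}$ meets $U$ and satisfies $|U\setminus Z|\le k2^k/M$.*

*Proof.* Set
$$f^+(z)=\max_u\Big\{f(z+u)-\frac M2|u|^2\Big\},\qquad g(x)=\min_z\Big\{f^+(z)+\frac M2|x-z|^2\Big\}.$$
The function $f^+$ is convex and $1$-Lipschitz, and $g\ge f$. We use the standard properties of the Moreau envelope [19]. The minimizer $\operatorname{prox}(x)$ is unique and is $1$-Lipschitz in $x$. The function $g$ is convex, and its gradient
$$\nabla g(x)=M(x-\operatorname{prox}(x))\in\partial f^+(\operatorname{prox}(x))$$
is $M$-Lipschitz. In particular, $|\nabla g|\le1$ and $|x-\operatorname{prox}(x)|\le1/M$.

Given $z$, let $x=z+u$, where $u$ attains the maximum defining $f^+(z)$. Then
$$f(x)=f^+(z)+\frac M2|x-z|^2\ge g(x).$$
So $x\in Z$ and $z=\operatorname{prox}(x)$. It follows that $\operatorname{prox}(Z\cap U)\supseteq(1-1/M)U$. A $1$-Lipschitz map does not increase volume, so $|Z\cap U|\ge2^k(1-1/M)^k$. ∎

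If $x_0\in Z$, an affine function $L$ supporting $f$ at $x_0$ also supports $g$, so it is the tangent of $g$ there. Thus
$$L(x)\le f(x)\le g(x)\le L(x)+\frac M2|x-x_0|^2\qquad\text{for all }x.\tag{3}$$

**Stopping cubes.** Starting from $U$, bisect a cube $Q$ whenever $3Q$ meets $Z$. If $3Q$ misses $Z$, call $Q$ a *stopping cube* and do not bisect it. Let $\mathcal Q$ be the family of all cubes obtained, including the stopping cubes. Let $\mathcal Q_i$ consist of those at level $i$, which have half-side $s_Q=2^{-i}$.

Let $\delta(x)$ be the $\ell_\infty$ distance from $x$ to $Z$. The center of any $Q\in\mathcal Q$ has $\delta\le7s_Q$, because either $Q=U$ or the triple of its parent meets $Z$. Therefore
$$\delta\le9s_Q\ \text{ on }2Q\quad(Q\in\mathcal Q),\qquad\delta\ge s_Q\ \text{ on }2Q\quad(Q\text{ stopping}).\tag{4}$$
By (4), any point lies in $2Q$ for at most $4\cdot3^k$ stopping cubes $Q$. The stopping cubes have disjoint interiors and miss $Z$, so
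$$\sum_{Q\text{ stopping}}s_Q^k\le k/M.\tag{5}$$

We first bound the errors on $\mathcal Q$.

**Lemma 13.** *For admissible $p$, we have $[(e(Q))_{Q\in\mathcal Q}]\le C(k,p,M)$.*

*Proof.* In this proof, constants may also depend on $M$. We first show that
$$\sum_{i\ge0}2^{i(2p-k)}\sum_{Q\in\mathcal Q_i}e(Q)^p\lesssim1.\tag{6}$$
Let $e_g$ denote the approximation error of $g$. Since $e(Q)\le\sup_{2Q}(g-f)+e_g(Q)$, we may treat these two terms separately.

*The term $g-f$.* By (3), $g-f\lesssim\delta^2$. Let $x$ maximize $\delta$ on $2Q$. The $\ell_\infty$ ball of radius $\delta(x)/2$ about $x$ lies in $7Q$, and on it $\delta(x)/2\le\delta\le14s_Q$. Hence
$$\sup_{2Q}(g-f)^p\lesssim\int_{7Q}\delta^{2p-k}\,\mathbf 1\{\delta\le14s_Q\}.$$
At each level, the cubes $7Q$ lie in $7U$ and have bounded overlap. Since $2p>k$, at every point we have
$$\sum_i(2^i\delta)^{2p-k}\,\mathbf 1\{2^i\delta\le14\}\lesssim1 .$$
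So this term satisfies (6).

*The term $e_g$.* Subtract $g(0)$ from $g$ and multiply by a fixed smooth cutoff equal to $1$ on $2U$. This leaves every $e_g(Q)$ unchanged and gives a function of bounded norm in both $W^{2,\infty}$ and $W^{2,2}$.

Expand it as $\sum_Ic_I\psi_I$ in a compactly supported orthogonal $C^3$ wavelet basis. We normalize the functions of level $j\ge0$ to have the form $\psi(2^jx-n)$, and include the scaling functions in level $0$. The standard coefficient estimates for these two spaces [18] are
$$|c_I|\lesssim4^{-j}\ \text{ at level }j,\qquad\sum_j2^{j(4-k)}\sum_{I\text{ of level }j}c_I^2\lesssim1.$$
Define $\beta_j\ge0$ by $\beta_j^p=2^{j(2p-k)}\sum_{I\text{ of level }j}|c_I|^p$. Since $p\ge2$, the two estimates give $\sum_j\beta_j^p\lesssim1$.

For $Q\in\mathcal Q_i$, approximate each level $j\le i$ by its quadratic Taylor polynomial, and each level $j>i$ by zero. This gives
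$$e_g(Q)\lesssim\sum_j\min\{1,8^{j-i}\}\,\max\{|c_I|:\ I\text{ of level }j,\ \operatorname{supp}\psi_I\cap2Q\ne\emptyset\}.$$
A support of level $j$ meets $O(\max\{1,2^{(i-j)k}\})$ of the cubes $2Q$ with $Q\in\mathcal Q_i$. By Minkowski's inequality,
$$\Big(2^{i(2p-k)}\sum_{Q\in\mathcal Q_i}e_g(Q)^p\Big)^{1/p}\lesssim\sum_{j\le i}2^{j-i}\beta_j+\sum_{j>i}2^{-(j-i)(2-k/p)}\beta_j .$$
The right side is the convolution of $\beta$ with a summable sequence, so it is bounded in $\ell^p$. This proves (6).

*Rearrangement.* Let $m_n=2^{nk+1}$ for $n\ge0$. Fewer than $2^{nk}$ cubes have level below $n$. So at least $2^{nk}$ of the $m_n$ largest errors come from levels $i\ge n$, and
$$\sum_{m_n\le m<m_{n+1}}m^{r-1}(e_m^*)^p\lesssim2^{2np}(e_{m_n}^*)^p\le2^{n(2p-k)}\sum_{i\ge n}\sum_{Q\in\mathcal Q_i}e(Q)^p.$$
Sum over $n$, using $2p>k$ and (6). The remaining term $m=1$ is also bounded by (6). The lemma follows from (1). ∎

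The next lemma cuts a stopping cube into thin cells. The recursion depends on the square root in its bound, and on the fact that $C_k$ is independent of $B$.

**Lemma 14.** *For every $B\ge1$ there is a finite set of rules $\mathcal R_B$ with the following property. Suppose that $F-|x|^2$ is convex on $\mathbb R^k$ and that $0\le F\le B$ on $3U$. Then some rule $P_1,\dots,P_n$ in $\mathcal R_B$ satisfies*
$$n\le C_k\,|\partial F(2U)|^{1/2},$$
*and on each $3P_i$ the function $F-|x|^2$ is the sum of an affine function and a function with values in $[0,1]$.*

*Proof.* The Legendre transform $F^*$ is finite everywhere. Let
$$G(x,q)=F(x)+F^*(q)-\langle q,x\rangle\ge0 .$$
This vanishes exactly when $q\in\partial F(x)$. Expanding the definition gives
$$\langle q-q',y-y'\rangle=G(y,q')+G(y',q)-G(y,q)-G(y',q').\tag{7}$$
Strong convexity gives
$$G(x,q)\ge|x-y|^2\qquad\text{whenever }q\in\partial F(y).\tag{8}$$
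For $x\in U$, define the convex bodies
$$D_x=\{q:G(x,q)\le1\},\qquad E_x=(D_x-D_x)^\circ,$$
where $\circ$ denotes the polar. By John's theorem, there is a point $q_x$ with $q_x+\frac1{2k}E_x^\circ\subseteq D_x$. Put $D'_x=q_x+\frac1{4k}E_x^\circ$. We need four properties of these bodies.

**(a)** *If $u\in E_x$, $q_0\in\partial F(x)$ and $q\in D_x$, then $G(x+u,q_0)\le1$ and $G(x+u,q)\le3$.*

Since $F=F^{**}$,
$$G(x+u,q_0)=\sup_{q'}\{\langle q'-q_0,u\rangle-G(x,q')\}.$$
For $q'\in D_x$, the expression in braces is at most $1$. For $q'\notin D_x$, convexity puts $q_0+(q'-q_0)/G(x,q')$ in $D_x$, so the expression is at most $0$. This proves the first bound. By (7),
$$G(x+u,q)=G(x+u,q_0)+G(x,q)-\langle q-q_0,u\rangle\le3.$$

**(b)** *We have $D_x\subseteq\partial F(2U)$. The body $E_x$ lies between the centered balls of radii $1/(2B)$ and $1$.*

Every $q$ is a subgradient at some point $y$. If $q\in D_x$, then $|x-y|\le1$ by (8), so $y\in2U$. Subgradients at points of $2U$ have norm at most $B$, which gives the inner ball. The outer ball follows from (a) and (8).

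**(c)** *If $x+\frac12E_x$ meets $x'+\frac12E_{x'}$, then $E_{x'}\subseteq16E_x$.*

Let $y'$ be a common point. Take $u\in\frac12E_{x'}$, $q\in D_x$ and $q'\in\partial F(x')$. By (7) and (a),
$$\langle q-q',\pm u\rangle\le G(y'\pm u,q')+G(y',q)\le4.$$
Comparing two choices of $q$ gives $u\in8E_x$.

**(d)** *If $D'_x$ meets $D'_{x'}$, then $x+E_x\subseteq x'+16kE_{x'}$, and hence $E_x\subseteq16kE_{x'}$.*

Let $q'$ be a common point, and take $y\in x+E_x$. For every $w\in\frac1{4k}E_{x'}^\circ$ we have $q'+w\in D_{x'}$. By (7) and (a),
$$\langle w,y-x'\rangle\le G(y,q')+G(x',q'+w)\le4.$$
This gives the first inclusion. The second follows because both bodies are symmetric.

*Covering.* Let $\lambda=1/(136k)$. Choose a maximal set of points $x_1,\dots,x_n\in U$ for which the bodies $x_i+\lambda E_i$ are disjoint, where $E_i=E_{x_i}$. The set is finite by (b). For any $x\in U$, the body $x+\lambda E_x$ meets some $x_i+\lambda E_i$. By (c),
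$$x\in x_i+17\lambda E_i=x_i+\tfrac1{8k}E_i .$$
So the bodies $x_i+\frac1{8k}E_i$ cover $U$.

*Counting.* The constants in this step depend only on $k$. The disjoint bodies $x_i+\lambda E_i$ lie in $2U$, so $\sum_i|E_i|\lesssim1$.

Suppose that $D'_{x_i}$ meets $D'_{x_j}$. Applying (d) in both directions gives $x_i+\lambda E_i\subseteq x_j+16kE_j$ and $|E_i|\gtrsim|E_j|$. By disjointness, for each $j$ there are only $O_k(1)$ such $i$. Thus the bodies $D'_{x_i}$ have bounded overlap, and (b) gives $\sum_i|E_i^\circ|\lesssim|\partial F(2U)|$.

By John's theorem, there is a centered parallelepiped $\Pi_i$ with $\Pi_i\subseteq E_i\subseteq k\Pi_i$. In particular, $|E_i||E_i^\circ|\gtrsim1$. By Cauchy–Schwarz,
$$n\lesssim\sum_i|E_i|^{1/2}|E_i^\circ|^{1/2}\lesssim|\partial F(2U)|^{1/2}.$$

*Rounding.* Start from the cell $x_i+\frac14\Pi_i$. Round the coefficients of its affine map to a grid depending only on $k$ and $B$, so fine that the map changes by at most $1/(16kB)$ on $3U$. By (b), this change lies in $\frac1{8k}E_i$. Comparing support functions shows that the rounded cell $P_i$ satisfies
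$$x_i+\tfrac1{8k}E_i\subseteq P_i,\qquad3P_i\subseteq x_i+E_i\subseteq x_i+U.$$
So the $P_i$ cover $U$, their doubles lie in $2U$, and their linear parts have $\ell_\infty$ operator norm at most $1/3$. They therefore form a rule. There are finitely many possible rounded cells and $n\lesssim B^{k/2}$, so only finitely many rules can arise.

Finally, take $q_0\in\partial F(x_i)$. The function $G(x,q_0)-|x-x_i|^2$ differs from $F-|x|^2$ by an affine function. By (a) and (8), it takes values in $[0,1]$ on $x_i+E_i\supseteq3P_i$. ∎

**The recursion.** Let $Q$ be a stopping cube with center $z_Q$ and half-side $s=s_Q$. Let $L$ be the tangent in (3) at a point of $Z$ within $\ell_\infty$ distance $7s$ of $z_Q$. Set
$$F(u)=s^{-2}(f-L)(z_Q+su)+|u|^2.$$
By (3), Lemma 14 applies to $F$ with $B=50kM+9k$. Apply the resulting rule to $Q$, and let $n_Q$ be the number of children.

For a child $P=A(U)$, put $f_P=s^{-2}f\circ A$. After subtracting an affine function, $f_P$ is convex with values in $[0,1]$ on $3U$. It is therefore $1$-Lipschitz on $2U$, and so satisfies the hypothesis of the theorem.

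Let $\mu$ be the Monge–Ampère measure of $f+|x|^2$, which assigns to a Borel set the volume of its image under the subdifferential. This is a Borel measure [11]. The subgradients at points of $2U$ lie in $5U$, so $\mu(2U)\le10^k$. Rescaling gives $|\partial F(2U)|=s^{-k}\mu(2Q)$. By Cauchy–Schwarz, (5) and the bounded overlap of the cubes $2Q$,
$$\sum_{Q\text{ stopping}}n_Qs_Q^k\le C_k\sum_Qs_Q^{k/2}\mu(2Q)^{1/2}\le C_k\Big(\frac kM\Big)^{1/2}\big(4\cdot3^k\cdot10^k\big)^{1/2}.\tag{9}$$
Choose $M=M(k)$ so that the right side is at most $1/2$. Let $\mathcal R$ consist of bisection together with $\mathcal R_B$.

Repeat the whole construction for every $f_P$, transport it into $P$ by the map $A$, and continue indefinitely. The result is an $\mathcal R$-tree $\mathcal T$. It is the disjoint union of the family $\mathcal Q$ (generation $0$), the corresponding families for the functions $f_P$ (generation $1$), and so on.

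Polynomials of degree at most two are preserved by affine changes of variable and by adding affine functions. So the errors of $f$ at and below $P$ are exactly $s_Q^2$ times those of $f_P$. By (2), this multiplies $[\,\cdot\,]$ by $s_Q^k$. By Lemma 13, (9) and induction, generation $n$ contributes at most $2^{-n}C(k,p,M)$. Hence
$$[(e(P))_{P\in\mathcal T}]\le2C(k,p,M),$$
and (1) completes the proof. ∎

### Proof of Theorem 3

We first check that the algorithm is well defined. If every state chooses a move uniformly at random, then $\tau$ is produced with probability $K^{-|\tau|}$. So the initial weights sum to at most $1$. The update keeps the weights nonnegative and, by line 4, preserves their sum.

Every hypothesis has $|\pi_\tau|\le\sum_{i\ge0}2\cdot2^{-i}=4$ and $h_\tau\le1$, so $b_\tau(-6)=1$ and $b_\tau(6)=-1$. The function $\sum_\tau w_\tau b_\tau$ is continuous, by uniform convergence when $\Delta=\infty$. It therefore has a zero in $[-6,6]$. In particular, every error is at most $7$.

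Let $\mathcal T$ be the tree given by Theorem 2, and write $e=(e(P))_{P\in\mathcal T}$.

**Lemma 15.** *For each $j\ge0$ there is a hypothesis $\tau_j$ of depth at most $2j+k+3$ such that $|f-\pi_{\tau_j}|\le h_{\tau_j}\equiv2^{-j}$ on $U$ and*
$$|\tau_j|\lesssim\sum_{i=0}^j\big(1+N_e(2^{-i-2})\big).$$

*Proof.* Call a state $(P,\pi,h)$ *valid* if $|f-\pi|\le h$ on $2P$. The root is valid, and splitting preserves validity because the doubled cells are nested.

Suppose that a valid state has $e(P)\le h/4$. The best quadratic on $2P$ is then within $5h/4$ of $\pi$. Some refinement is therefore within $h/4$ of that quadratic, and hence within $h/2$ of $f$. This refinement is valid.

Build $\tau_j$ as follows. At a state $(P,\pi,2^{-i})$, stop if $i=j$. Otherwise, split as in $\mathcal T$ if $e(P)>2^{-i-2}$, and make a valid refinement if not.

The states with tolerance $2^{-i}$ correspond to distinct nodes of $\mathcal T$. Each of these nodes is the root or a child of a node with error above $2^{-i-2}$. Rules have bounded length, so the bound on $|\tau_j|$ follows.

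A cell at depth $n$ in $\mathcal T$ has $e(P)\le2\sqrt k\,2^{-n}$, since $f$ is $1$-Lipschitz. So a path in $\tau_j$ contains at most $j+k+3$ splits, along with $j$ refinements. ∎

**Lemma 16.** *If $2j+k+3\le\Delta$, then $N_\ell(3\cdot2^{-j})\le|\tau_j|\log_2K$.*

*Proof.* If $b_{\tau_j}(y_t)>0$, then $y_t<\pi_{\tau_j}(z_t)-2^{-j}\le f(z_t)$, so $\sigma_t=1$. Likewise, $b_{\tau_j}(y_t)<0$ implies $\sigma_t=-1$. So the weight of $\tau_j$ never decreases.

If $\ell_t>3\cdot2^{-j}$, then $|\pi_{\tau_j}(z_t)-y_t|>2\cdot2^{-j}$, and the weight doubles. It starts at $K^{-|\tau_j|}$ and never exceeds $1$. ∎

**The error bound.** For $T^{-2}\le\varepsilon<7$, let $j\ge0$ be least with $3\cdot2^{-j}\le\varepsilon$. Then $2^{-j}>\varepsilon/7$ and $j\le2\lceil\log_2T\rceil+2$. Lemmas 15 and 16 give
$$N_\ell(\varepsilon)\lesssim\log(14/\varepsilon)+\sum_{n\ge0}N_e(2^n\varepsilon/28).\tag{10}$$
For $\varepsilon\ge7$ we have $N_\ell(\varepsilon)=0$. The range $\varepsilon<T^{-2}$ contributes at most $T^{r-2p}\le1$ to $[\ell]^r$. By Minkowski's inequality and Theorem 2,
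$$[\ell]\lesssim1+\sum_{n\ge0}2^{-nk/2}\,[e]\lesssim1.$$
When $\Delta=\infty$, inequality (10) holds for all $0<\varepsilon<7$ over infinitely many rounds, and the same conclusion follows.

**The running time.** Consider all states reachable within depth $\Delta$, distinguishing states reached by different paths. There are $T^{O_k(1)}$ of them. Whether a context is routed to a state $\nu$ depends only on the path to $\nu$.

For $\nu=(P,\pi,h)$, store the product $\gamma(\nu)$ of the factors $1+\sigma_t\theta((\pi(z_t)-y_t)/h)$ over the past rounds routed to $\nu$. The weight of a hypothesis $\tau$ is $K^{-|\tau|}$ times the product of $\gamma$ over its leaves. The total weight is therefore the value at the root of the recursion
$$I(\nu)=\frac1K\Big(\gamma(\nu)+\sum_{\text{moves other than Stop}}\ \prod_{\text{children }\nu'}I(\nu')\Big),$$
where the sum is omitted at depth $\Delta$.

The total weight of the hypotheses having $\nu$ as a leaf is the amount by which $I(\text{root})$ drops when $\gamma(\nu)$ is set to zero. Compute this for every $\nu$ to which $z_t$ is routed. This expresses $\sum_\tau w_\tau b_\tau(y)$ as an explicit piecewise linear function with $T^{O_k(1)}$ pieces, and a zero is found by scanning them. ∎

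### Proof of Theorem 4

Let $f\equiv0$ and let $T$ be large. First present each of the five points $(0,0)$, $(\pm\frac12,0)$ and $(0,\pm\frac12)$ for $\lceil\log_2T\rceil+1$ rounds. Each repetition at least halves the range of consistent values at that point.

Afterwards, every consistent function is at most $1/T$ in absolute value at the five points. Its subgradients at the origin then have coordinates at most $4/T$ in absolute value. So from now on $y^-\ge-9/T$ everywhere on $U$.

Let $n=\lfloor(T/2)^{1/3}\rfloor$. For $j=1,\dots,n^2$, present $n$ equally spaced points on the circle of radius $\rho_j=\frac12+\frac j{2n^2}$ about the origin. When the point $\rho_j\omega$ arrives, with $|\omega|=1$, every earlier context $z$ satisfies $\langle z,\omega\rangle\le\rho_j-\frac1{2n^2}$. The function
$$z\mapsto\frac14\max\Big\{0,\ \langle z,\omega\rangle-\rho_j+\frac1{2n^2}\Big\}$$
belongs to $\mathcal F$ and vanishes at all earlier contexts, so it is consistent. Thus $y^+\ge1/(8n^2)$, and the error is at least $1/(16n^2)-5/T$. These $n^3$ rounds cost $\Omega(n)=\Omega(T^{1/3})$. ∎

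### Proof of Theorem 5

Fix a smooth function $\psi$ supported in the interior of $U$, with $\psi(0)=1$. In each case we construct a random smooth function $u$, supported in the interior of $U$, with $\|\nabla^2u\|\le1/2$ in Frobenius norm. Then $|u|\le1$ and $|\nabla u|\le1$, so
$$f=\frac1{4k}\Big(\frac{|z|^2}2+u\Big)\in\mathcal F .$$
It suffices to force error $a_t$ in predicting $u(z_t)$, since we may replace $a$ by $4ka$ and decrease $c$.

**Case 1: $W_2(a)\le c$.** List the dyadic subcubes of $U$ level by level, and let $z_t$ be the center of the $t$-th cube. Set $a_m=0$ for $m>T$. Let $\alpha_i$ be the value of $a$ at the first index of level $i$, and put $\beta_i=4^i\alpha_i$.

For $i\ge1$, level $i-1$ has $2^{(i-1)k}$ indices $m$. Each of them satisfies $m\asymp2^{ik}$ and $a_m\ge\alpha_i$, so together they contribute $\gtrsim\beta_i^2$ to $W_2(a)$. Also $\beta_0=a_1$. Hence $\sum_i\beta_i^2\lesssim c$.

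Give each cube $Q$, with center $z_Q$, an independent uniform sign $\xi_Q$. Let $u_0=0$ and
$$u_{i+1}(z)=u_i(z)+\alpha_i\sum_{Q\text{ of level }i}\xi_Q\,\chi_Q\,\psi\big(2^i(z-z_Q)\big),\qquad\chi_Q=\mathbf 1\{\|\nabla^2u_i(z_Q)\|\le1/4\}.$$
The sequence is eventually constant. Let $u$ be its final value.

The third derivatives of $u_i$ are $O_k(\sum_{j<i}2^j\beta_j)=O_k(2^i\sqrt c)$. So $\nabla^2u_i$ varies by $O_k(\sqrt c)$ on a cube of level $i$, and the new bump changes it by $O_k(\sqrt c)$. For small $c$, it follows that $\|\nabla^2u_{i+1}\|\le1/2$ on each cube with $\chi_Q=1$. On the other cubes $u_{i+1}=u_i$. By induction, $\|\nabla^2u\|\le1/2$ everywhere.

For fixed $z$, the sequence $\nabla^2u_i(z)$ is a martingale with increments $O_k(\beta_i)$. So $\mathbb E\|\nabla^2u_i(z)\|^2\lesssim c$. For small $c$, Chebyshev's inequality gives $\Pr(\chi_Q=1)\ge2/3$ for every $Q$.

Let the $t$-th cube $Q$ have level $i$. Its center is a vertex of every finer grid, so all finer bumps vanish there, as do the other bumps of level $i$. Thus
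$$u(z_t)=u_i(z_t)+\alpha_i\xi_Q\chi_Q .$$
The quantities $u_i(z_t)$ and $\chi_Q$, and all previously revealed values, depend only on the signs of earlier cubes. Condition on those signs and on the learner's randomness, which fixes the guess. If $\chi_Q=1$, then at least one of the two values of $\xi_Q$ produces an error of at least $\alpha_i\ge a_t$. This has overall probability at least $\frac23\cdot\frac12=\frac13$.

**Case 2: $W_{k/2}(a)=\sum_ta_t^{k/2}\le c$.** Rounds with $a_t=0$ can be ignored. Let $s_t$ be the power of two in $[C\sqrt{a_t},\,2C\sqrt{a_t})$, where $C^2=2\sup\|\nabla^2\psi\|$. For small $c$ we have $\sum_ts_t^k\le1$. Dyadic cubes with these nonincreasing half-sides can therefore be placed greedily in $U$ with disjoint interiors.

Let $z_t$ be their centers, take independent uniform signs $\xi_t$, and set
$$u(z)=\sum_t\xi_ta_t\,\psi\big((z-z_t)/s_t\big).$$
Then $\|\nabla^2u\|\le1/2$. The value $u(z_t)=\xi_ta_t$ is independent of the past, so the error in round $t$ is at least $a_t$ with probability at least $1/2$. ∎
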